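\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\PSD}{\R^{k\times k}_{\succeq 0}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqlaw}{\overset{\mathrm{law}}{=}}

\title[A short proof of the functional LDP for Gaussian networks]{A Short Proof of the Functional Large Deviation Principle for Wide Gaussian Neural Networks}
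\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2010]{60F10, 68T07}
\keywords{Neural networks, large deviations, random maps, contraction principle}

\begin{document}

\begin{abstract}
Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan proved that the output of a wide fully connected network with Gaussian weights and Lipschitz activations satisfies a large deviation principle in the uniform topology. We give a short proof of their theorem, with the same rate function. Each layer is regarded as a random continuous map, independent of the covariance matrix on which it acts, so that the induction on the depth reduces to the contraction principle. One criterion gives the large deviations both of these maps and of the network. Conditional large deviation principles, exponential equivalence and epi-convergence are not needed.
\end{abstract}

\maketitle

\section{Introduction}

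The output of a wide neural network with independent Gaussian weights is typically of order one. If the hidden layers have width of order $n$, outputs of order $\sqrt n$ are exponentially unlikely, and a large deviation principle (LDP) identifies the exponent. For Lipschitz activations, ReLU among them, Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan \cite{MPPTT} obtained such a principle for the output as a function of the input.

The delicate part of their proof is the passage from one layer to the next. It requires an LDP for the conditional law of a layer along every convergent sequence of covariances, as well as semicontinuity and compactness properties of the conditional rate function. We show that all of this can be skipped. The tightness argument that is needed in any case for the dependence on the input also takes care of the dependence on the covariance.

\subsection{Main result and outline of its proof}

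The model is defined in Section~\ref{sec:networks}.

\begin{theorem}\label{thm:main}
Let $L,\din,\dout\ge1$ and let $\sigma^{(1)},\dots,\sigma^{(L)}:\R\to\R$ be Lipschitz. Let $f^{(L)}:\R^{\din}\to\R^{\dout}$ be the output of the Gaussian network \eqref{eq:network}, whose hidden widths $n_\ell=n_\ell(n)$ satisfy
\[
\beta_\ell:=\lim_{n\to\infty}\frac{n_\ell}{n}\in(0,\infty],\qquad \ell=1,\dots,L-1,
\]
and put $Z_n:=f^{(L)}/\sqrt n$. For every nonempty closed set $\cX\subseteq\R^{\din}$, the restrictions $Z_n|_\cX$ satisfy the LDP with speed $n$ in $C(\cX,\R^{\dout})$, for the topology of uniform convergence on compact sets. The rate function is given by \eqref{eq:rate} and has compact sub-level sets.
\end{theorem}

For compact $\cX$ this is \cite[Theorem 1.1]{MPPTT}. Closed sets come at no extra cost. The proof has three steps.

\begin{enumerate}
\item[(i)] In Section~\ref{sec:tight} we show that random fields $Y_n$ satisfy a functional LDP as soon as their finite-dimensional marginals satisfy LDPs and, locally, $\|Y_n(x)-Y_n(y)\|_{L^n}\le\cost|x-y|$. We also check this bound for $Z_n$.

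\item[(ii)] In Section~\ref{sec:ldp} we fix $k$ inputs and apply the criterion to the \emph{layer map}
\[
\Phi_n(a)=\frac1{n_\ell}\sum_{i=1}^{n_\ell}\sigma(aN_i)\,\sigma(aN_i)^\top,\qquad a\in\R^{k\times k},
\]
where the $N_i$ are independent standard Gaussian vectors. Its marginals are covered by Cram\'er's theorem. In law, a layer turns a covariance $q$ into $\Phi_n(\sqrt q)$, with $\Phi_n$ independent of $q$. Since $(\phi,q)\mapsto\phi(\sqrt q)$ is continuous, the contraction principle carries the LDP through the network.

\item[(iii)] A second application of the criterion, now to $Z_n$, gives the theorem.
\end{enumerate}

\subsection{Relation to the literature}

For finitely many inputs, the LDP was proved by Macci, Pacchiarotti and Torrisi \cite{MPT} for bounded continuous activations. Vogel \cite{Vogel} addressed activations of linear growth; see also the comment on his argument in \cite[Section 1.1]{MPPTT}. Andreis, Bassetti and Hirsch \cite{ABH} proved a functional LDP for the covariance process under a growth condition that rules out ReLU. The proofs in \cite{MPT,Vogel,MPPTT} pass between layers by Chaganty's theorem \cite{Chaganty}. The later work of Bassetti, De Palma and Ladelli \cite{BDL}, on convolutional networks with finitely many inputs, verifies continuity conditions of the same kind.

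The new point here is to prove an LDP for the layer map itself. This removes Chaganty's theorem, together with the exponential equivalence and the convex analysis used to check its hypotheses. Much of the rest is borrowed. The representation of the covariances by independent Gaussian vectors and the treatment of the last layer by contraction come from \cite{MPT}; see also \cite{Vogel}. From \cite{MPPTT} we take the plan of combining finite-dimensional LDPs with exponential tightness, the reduction of increments to $\chi^2$ variables, and the elementary bounds \eqref{eq:pointwise}. Moment criteria for exponential tightness go back to Schied \cite{Schied}. We derive ours from a special case of the Garsia--Rodemich--Rumsey inequality \cite{GRR}, proved by Campanato's method of averaging over cubes \cite{Campanato}. Its exponent does not depend on $n$, so there is no need to track constants in Kolmogorov's continuity theorem as in \cite[Appendix A]{MPPTT}.

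\subsection{Perspectives}

The LDP for the layer map depends on the architecture only through the two bounds \eqref{eq:pointwise}. It may therefore be useful for other models whose covariances evolve by empirical averaging. As written, it does not cover the non-Lipschitz activations that \cite{MPT,Vogel,BDL} allow for finitely many inputs.

\section{Notation and basic facts}

\subsection{General notation}

We write $|\cdot|$ for the Euclidean norm of a vector or of a matrix, and $u^{\otimes2}=uu^\top$. Activations act on vectors coordinatewise. The letter $\cost$ stands for finite constants that do not depend on $n$. We agree that $\infty\cdot0=0$ and $\inf\emptyset=\infty$. Cubes are compact and parallel to the axes.

Let $\PSD$ be the closed cone of symmetric positive semidefinite matrices, on which $q\mapsto\sqrt q$ is continuous. For $q\in\PSD$ and $z\in\R^k$, set
\begin{equation}\label{eq:CM}
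\|z\|_q^2:=\inf\{|g|^2:\ g\in\R^k,\ \sqrt q\,g=z\}.
\end{equation}
If $z=qx$, the minimizer is $\sqrt q\,x$ and the value is $z^\top x$. Outside the image of $q$ the value is $\infty$. Thus \eqref{eq:CM} is the quadratic form used in \cite{MPPTT}.

If $\cX$ and $\sE$ are closed subsets of Euclidean spaces, $C(\cX,\sE)$ carries the topology of uniform convergence on compact sets. It is a Polish space, and the evaluation $(\phi,x)\mapsto\phi(x)$ is jointly continuous.

For a standard Gaussian vector $N$ in $\R^m$ and an integer $n\ge1$, the formula for $\chi^2$ moments gives
\begin{equation}\label{eq:chi}
\EE|N|^{2n}=m(m+2)\cdots(m+2n-2)\le(m+2n)^n.
\end{equation}

\subsection{Neural networks}\label{sec:networks}

Put $n_0=\din$ and $n_L=\dout$. The network is defined by
\begin{equation}\label{eq:network}
f^{(0)}(x)=x,\qquad f^{(\ell)}(x)=W^{(\ell)}\sigma^{(\ell)}\big(f^{(\ell-1)}(x)\big),\quad \ell=1,\dots,L.
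\end{equation}
All weights are independent, and the entries of $W^{(\ell)}\in\R^{n_\ell\times n_{\ell-1}}$ are centered Gaussian with variance $1/n_{\ell-1}$. As in \cite{MPPTT} there are no biases; Remark~\ref{rem:bias} explains how to add them.

Given a set $F=\{x_1,\dots,x_k\}$ of inputs, let $f^{(\ell)}_i(F)\in\R^k$ list the values on $F$ of the $i$-th coordinate of $f^{(\ell)}$, and define the kernels
\[
v^{(\ell)}_n:=\frac1{n_\ell}\sum_{i=1}^{n_\ell}\sigma^{(\ell+1)}\big(f_i^{(\ell)}(F)\big)^{\otimes2}\in\PSD,\qquad \ell=0,\dots,L-1.
\]
The matrix $v^{(0)}:=v_n^{(0)}$ is deterministic and the same for all $n$.

\begin{remark}\label{rem:gauss}
We have $f_i^{(\ell)}(F)=\sum_jW^{(\ell)}_{ij}\sigma^{(\ell)}(f_j^{(\ell-1)}(F))$. Hence, given the first $\ell-1$ layers, the vectors $f_i^{(\ell)}(F)$, $i=1,\dots,n_\ell$, are independent centered Gaussians with covariance $v_n^{(\ell-1)}$.
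\end{remark}

\subsection{Large deviations}

Random elements $X_n$ of a Polish space satisfy the LDP with rate function $I\ge0$ if $I$ has compact sub-level sets and
\[
\liminf_{n\to\infty}\frac1n\log P(X_n\in U)\ge-\inf_UI,\qquad
\limsup_{n\to\infty}\frac1n\log P(X_n\in C)\le-\inf_CI
\]
for all open $U$ and closed $C$. The speed is always $n$. The rate function is unique, and the LDP passes to any closed subset in which the $X_n$ take their values \cite[Lemmas 4.1.4 and 4.1.5]{DZ}. The sequence is exponentially tight if for every $M$ there is a compact set $\sK$ with $\limsup_n\frac1n\log P(X_n\notin\sK)\le-M$.

We use four textbook results, in which all state spaces are Polish.

\begin{enumerate}
\item[(A)] \emph{Contraction} \cite[Theorem 4.2.1]{DZ}. If $X_n$ satisfies the LDP with rate function $I$ and $T$ is continuous, then $T(X_n)$ satisfies the LDP with rate function $y\mapsto\inf\{I(x):T(x)=y\}$.

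\item[(B)] \emph{Independent pairs} (\cite{LS}; see also \cite[Exercises 4.1.10 and 4.2.7]{DZ}). If $X_n$ and $X_n'$ are independent and satisfy LDPs with rate functions $I$ and $I'$, then $(X_n,X_n')$ satisfies the LDP with rate function $I(x)+I'(x')$.

\item[(C)] \emph{Cram\'er's theorem} \cite[Corollary 6.1.6]{DZ}. Let $\xi_i$ be i.i.d.\ vectors in a Euclidean space, with $\Lambda(\lambda):=\log\EE e^{\langle\lambda,\xi_1\rangle}$ finite near $0$, and put $\Lambda^*(v):=\sup_\lambda\{\langle\lambda,v\rangle-\Lambda(\lambda)\}$. If $m=m(n)$ and $m/n\to\beta\in(0,\infty]$, then $\frac1m\sum_{i=1}^m\xi_i$ satisfies the LDP with rate function $\beta\Lambda^*$.

\item[(D)] \emph{Projective limits} \cite[Theorems 4.6.1 and 4.2.4]{DZ}. Let $Y_n$ be exponentially tight in $C(\cX,\sE)$. If $Y_n|_F$ satisfies the LDP in $\sE^F$ with rate function $I_F$ for every finite $F\subseteq\cX$, then $Y_n$ satisfies the LDP in $C(\cX,\sE)$ with rate function $z\mapsto\sup_FI_F(z|_F)$.
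\end{enumerate}

Statement (D) is the Dawson--G\"artner theorem in $\sE^\cX$, followed by the inverse contraction principle for the continuous injection $C(\cX,\sE)\to\sE^\cX$.

Statement (C) is usually given for $m=n$, and the case $\beta<\infty$ is a change of normalization. For $\beta=\infty$ (compare \cite[Remark 2.5]{MPPTT}), note that $\Lambda^*$ has compact sub-level sets and vanishes exactly at $\nabla\Lambda(0)=\EE\xi_1$. The empirical mean therefore leaves a given neighborhood of $\EE\xi_1$ with probability at most $e^{-\varepsilon m}$, for some $\varepsilon>0$ and all large $m$. Since $m/n\to\infty$, this is the LDP with rate function $\infty\cdot\Lambda^*$.

\section{Exponential tightness}\label{sec:tight}

We begin with a deterministic inequality. For a function $z$ on a cube $Q$, let
\[
[z]_Q:=\sup_{x,y\in Q,\ x\ne y}\frac{|z(x)-z(y)|}{|x-y|^{1/2}}.
\]

\begin{lemma}\label{lem:GRR}
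Let $z$ be a continuous vector-valued function on a cube $Q\subset\R^d$, and let $p=4d$. Then $[z]_Q\le\cost(d)A$, where
\[
A:=\bigg(\int_Q\int_Q\frac{|z(x)-z(y)|^p}{|x-y|^p}\,dx\,dy\bigg)^{1/p}.
\]
\end{lemma}

\begin{proof}
Write $z_C$ for the average of $z$ over a cube $C$. If $C'\subset C\subseteq Q$ have sides $r/2$ and $r$, then Jensen's inequality and $\operatorname{diam}C=\sqrt d\,r$ give
\[
|z_C-z_{C'}|\le\bigg(\frac{2^d}{r^{2d}}\int_C\int_{C'}|z(x)-z(y)|^p\,dx\,dy\bigg)^{1/p}\le2^{1/4}\sqrt{dr}\,A.
\]
Given $x\in C$, sum this bound along nested cubes of sides $r,r/2,r/4,\dots$ that start from $C$ and contain $x$. The averages converge to $z(x)$, so $|z(x)-z_C|\le\cost(d)\sqrt r\,A$. Finally, two distinct points $x,y\in Q$ lie in a common cube $C\subseteq Q$ of side $r\le|x-y|$.
\end{proof}

The next criterion will be used twice.

\begin{proposition}\label{prop:criterion}
Let $\sE$ be a closed subset of a Euclidean space, let $Y_n$ be random elements of $C(\R^d,\sE)$, and let $\cX\subseteq\R^d$ be closed and nonempty. Assume that:
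\begin{enumerate}
\item[(a)] for every finite $F\subseteq\cX$, the sequence $Y_n|_F$ satisfies the LDP with a rate function $I_F$;
\item[(b)] for every cube $Q\subset\R^d$, all $x,y\in Q$ and all $n\ge1$,
\[
\|Y_n(x)-Y_n(y)\|_{L^n}\le\cost(Q)\,|x-y|.
\]
\end{enumerate}
Then $Y_n|_\cX$ satisfies the LDP in $C(\cX,\sE)$ with rate function $z\mapsto\sup_FI_F(z|_F)$.
\end{proposition}

\begin{proof}
By (D), it suffices to prove exponential tightness. Fix $x_0\in\cX$ and let $Q_j:=x_0+[-j,j]^d$ for $j\ge1$. For $n\ge p=4d$, Lemma~\ref{lem:GRR}, Minkowski's integral inequality in $L^{n/p}$ and (b) yield
\[
\big\|[Y_n]_{Q_j}\big\|_{L^n}^p\le\cost(d)^p\int_{Q_j}\int_{Q_j}\frac{\|Y_n(x)-Y_n(y)\|_{L^n}^p}{|x-y|^p}\,dx\,dy\le\cost_j^p,
\]
with $\cost_j\in(0,\infty)$ independent of $n$. For $R>1$, let $\sK_R$ consist of those $z\in C(\cX,\sE)$ for which $|z(x_0)|\le R$ and
\[
|z(x)-z(y)|\le2^jR\,\cost_j\,|x-y|^{1/2}\qquad\text{for all $j\ge1$ and $x,y\in\cX\cap Q_j$.}
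\]
This set is compact by the Arzel\`a--Ascoli theorem. By Markov's inequality,
\[
P(Y_n|_\cX\notin\sK_R)\le P(|Y_n(x_0)|\ge R)+\sum_{j\ge1}(2^jR)^{-n},
\]
and the sum is at most $R^{-n}$. Using (a) for $F=\{x_0\}$, we get
\[
\limsup_{n\to\infty}\frac1n\log P(Y_n|_\cX\notin\sK_R)\le-\min\Big\{\inf_{|u|\ge R}I_{\{x_0\}}(u),\ \log R\Big\}.
\]
As $R\to\infty$ this tends to $-\infty$, because $I_{\{x_0\}}$ has bounded sub-level sets.
\end{proof}

\begin{lemma}\label{lem:increments}
Under the assumptions of Theorem~\ref{thm:main}, the fields $Z_n$ satisfy condition \textup{(b)}.
\end{lemma}

\begin{proof}
Fix $x,y$ and put $\Delta_\ell:=f^{(\ell)}(x)-f^{(\ell)}(y)$. Then $\Delta_\ell=W^{(\ell)}u$, where $u$ is independent of $W^{(\ell)}$ and $|u|\le\Lip(\sigma^{(\ell)})|\Delta_{\ell-1}|$. Given $u$, the vector $\Delta_\ell$ is distributed as $|u|/\sqrt{n_{\ell-1}}$ times a standard Gaussian vector in $\R^{n_\ell}$. By \eqref{eq:chi},
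\[
\|\Delta_\ell\|_{L^{2n}}^2\le\Lip(\sigma^{(\ell)})^2\,\frac{n_\ell+2n}{n_{\ell-1}}\,\|\Delta_{\ell-1}\|_{L^{2n}}^2.
\]
Iterating from $\Delta_0=x-y$ and dividing by $n$, we find
\[
\|Z_n(x)-Z_n(y)\|_{L^{2n}}^2\le|x-y|^2\,\frac{\dout+2n}{n\,\din}\prod_{\ell=1}^{L-1}\Big(1+\frac{2n}{n_\ell}\Big)\prod_{\ell=1}^L\Lip(\sigma^{(\ell)})^2.
\]
The coefficient of $|x-y|^2$ is bounded in $n$, since $n/n_\ell\to1/\beta_\ell<\infty$ for $1\le\ell\le L-1$. The $L^{2n}$ norm dominates the $L^n$ norm, so (b) follows.
\end{proof}

\section{Large deviations}\label{sec:ldp}

For a Lipschitz function $\sigma:\R\to\R$ and $v,q\in\PSD$, define
\[
J^\sigma(v|q):=\sup_\lambda\Big\{\tr(\lambda v)-\log\EE\exp\tr\big(\lambda\,\sigma(\sqrt q\,N_1)^{\otimes2}\big)\Big\},
\]
where $\lambda$ ranges over symmetric $k\times k$ matrices. Here and below, $N_1,N_2,\dots$ are i.i.d.\ standard Gaussian vectors in $\R^k$, independent of the network.

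\begin{lemma}[LDP for the layer map]\label{lem:layer}
Let $\sigma$ be Lipschitz and let $m=m(n)\ge1$ be integers with $m/n\to\beta\in(0,\infty]$. The random maps
\[
\Phi_n(a):=\frac1m\sum_{i=1}^m\sigma(aN_i)^{\otimes2},\qquad a\in\R^{k\times k},
\]
satisfy the LDP in $C(\R^{k\times k},\PSD)$ with a rate function $H$ such that
\begin{equation}\label{eq:marginal}
\inf\{H(\phi):\ \phi(\sqrt q)=v\}=\beta J^\sigma(v|q)\qquad\text{for all }v,q\in\PSD.
\end{equation}
\end{lemma}

\begin{proof}
Let $a,b$ belong to a cube $Q\subset\R^{k\times k}$ and let $\eta\in\R^k$. We have $|\sigma(a\eta)|\le\cost(1+|\eta|)$ and $|\sigma(a\eta)-\sigma(b\eta)|\le\cost|a-b||\eta|$, with $\cost=\cost(\sigma,k,Q)$. Since $|u^{\otimes2}-w^{\otimes2}|\le(|u|+|w|)|u-w|$, it follows that
\begin{equation}\label{eq:pointwise}
\begin{split}
|\sigma(a\eta)^{\otimes2}|&\le\cost\,(1+|\eta|^2),\\
|\sigma(a\eta)^{\otimes2}-\sigma(b\eta)^{\otimes2}|&\le\cost\,|a-b|\,(1+|\eta|^2).
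\end{split}
\end{equation}
For any $a_1,\dots,a_r$, the vector $(\Phi_n(a_1),\dots,\Phi_n(a_r))$ is a mean of $m$ i.i.d.\ vectors. By the first bound, their moment generating function is finite near $0$, so (C) gives condition (a) of Proposition~\ref{prop:criterion}. The second bound, and \eqref{eq:chi} in dimension $km$, give
\[
\|\Phi_n(a)-\Phi_n(b)\|_{L^n}\le\cost\,|a-b|\,\bigg\|1+\frac1m\sum_{i=1}^m|N_i|^2\bigg\|_{L^n}\le\cost\,|a-b|\Big(1+k+\frac{2n}m\Big).
\]
This is condition (b), as $n/m$ is bounded. Hence $\Phi_n$ satisfies the LDP with some rate function $H$.

For fixed $q$, both sides of \eqref{eq:marginal} are rate functions for the sequence $\Phi_n(\sqrt q)$: the left side by (A), and the right side by (C). By uniqueness they coincide.
\end{proof}

\begin{proposition}[Finitely many inputs]\label{prop:finite}
Under the assumptions of Theorem~\ref{thm:main}, let $F\subset\R^{\din}$ have $k$ elements.
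\begin{enumerate}
\item[(i)] For $\ell=0,\dots,L-1$, the kernels $v_n^{(\ell)}$ satisfy the LDP in $\PSD$ with rate function $I_F^{(\ell)}$. Here $I_F^{(0)}$ is $0$ at $v^{(0)}$ and $\infty$ elsewhere, and for $\ell\ge1$
\begin{equation}\label{eq:kernel-rate}
I_F^{(\ell)}(v):=\inf_{q\in\PSD}\Big\{\beta_\ell\,J^{\sigma^{(\ell+1)}}(v|q)+I_F^{(\ell-1)}(q)\Big\}.
\end{equation}
\item[(ii)] The outputs $Z_n|_F$ satisfy the LDP with rate function
\begin{equation}\label{eq:output-rate}
I_F(z):=\inf_{q\in\PSD}\bigg\{\frac12\sum_{i=1}^{\dout}\|z_i\|_q^2+I_F^{(L-1)}(q)\bigg\},
\end{equation}
where $z_i\in\R^k$ lists the values of the $i$-th coordinate of $z:F\to\R^{\dout}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $\ell=0$ the sequence is constant. Suppose the claim holds for $\ell-1$, and let $\Phi_n$ be the map of Lemma~\ref{lem:layer} with $\sigma=\sigma^{(\ell+1)}$ and $m=n_\ell$. It is independent of $v_n^{(\ell-1)}$, and by Remark~\ref{rem:gauss}
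\[
v_n^{(\ell)}\eqlaw\Phi_n\Big(\sqrt{v_n^{(\ell-1)}}\Big).
\]
The map $(\phi,q)\mapsto\phi(\sqrt q)$ is continuous. By (B) and (A), the sequence $v_n^{(\ell)}$ therefore satisfies the LDP with rate function
\[
v\mapsto\inf\big\{H(\phi)+I_F^{(\ell-1)}(q):\ \phi(\sqrt q)=v\big\}.
\]
Minimizing first over $\phi$ and using \eqref{eq:marginal} gives \eqref{eq:kernel-rate}.

(ii) The vector $G_n:=(N_1,\dots,N_{\dout})/\sqrt n$ is distributed as the mean of $n$ independent standard Gaussian vectors. By (C), it satisfies the LDP with rate function $\frac12\sum_i|g_i|^2$. By Remark~\ref{rem:gauss}, $Z_n|_F$ has the law of the image of the independent pair $(G_n,v_n^{(L-1)})$ under the continuous map $(g,q)\mapsto(\sqrt q\,g_i)_{i\le\dout}$. Now (B), (A) and \eqref{eq:CM} give \eqref{eq:output-rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The continuous fields $Z_n$ satisfy condition (a) of Proposition~\ref{prop:criterion} by Proposition~\ref{prop:finite}, and condition (b) by Lemma~\ref{lem:increments}. Thus $Z_n|_\cX$ satisfies the LDP in $C(\cX,\R^{\dout})$ with rate function
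\begin{equation}\label{eq:rate}
I_\cX(z):=\sup_{F\subseteq\cX\text{ finite}}I_F(z|_F),
\end{equation}
where $I_F$ is given by \eqref{eq:output-rate}.
\end{proof}

\begin{remark}
This is the rate function of \cite[Proposition 4.2 and (4.5)]{MPPTT}, with two indices adjusted. The kernels there are written for a single activation $\sigma$; when the activations differ, the one acting on layer $\ell$ in \eqref{eq:network} is $\sigma^{(\ell+1)}$. Also, the sum in \eqref{eq:output-rate} is printed there with upper limit $k$, whereas the accompanying proof has one term for each of the $\dout$ output coordinates.
\end{remark}

\begin{remark}
The regularity of $J^\sigma$ established in \cite[Lemma 4.1(1)]{MPPTT} was not used above, but it follows from Lemma~\ref{lem:layer} with $\beta=1$. Indeed, the infimum in \eqref{eq:marginal} is attained when it is finite. So, for compact $\sK\subset\PSD$ and $M<\infty$, the set $\{(v,q):q\in\sK,\ J^\sigma(v|q)\le M\}$ is the image of $\{H\le M\}\times\sK$ under $(\phi,q)\mapsto(\phi(\sqrt q),q)$, and is compact. In particular, $J^\sigma$ is jointly lower semicontinuous.
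\end{remark}

\begin{remark}\label{rem:bias}
Suppose that independent centered Gaussian biases of variance $s$ are added in \eqref{eq:network}. The bias of layer $\ell$ cancels in $\Delta_\ell$, so Lemma~\ref{lem:increments} is unchanged. In Remark~\ref{rem:gauss} the covariance increases by $s\mathbf 1^{\otimes2}$, where $\mathbf 1=(1,\dots,1)^\top$. The same proof then gives Theorem~\ref{thm:main}, with $q+s\mathbf 1^{\otimes2}$ in place of $q$ in the first term of each of \eqref{eq:kernel-rate} and \eqref{eq:output-rate}.
\end{remark}

\end{document}
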